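# The optimal speedup of sparse hash codes at a given entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A hash table that assigns each item to $k$ of $d$ buckets is about $d/k^2$ times faster than linear search when the codes are uniform and $d\gg k^2$. Jeong and Song (2018) use this value as an upper reference for learned codes. It can be exceeded, but only by lowering the entropy of the code, and we determine this trade-off. We assume that query and stored codes are independent and identically distributed, and we count each retrieved item once. We give an explicit formula for the best speedup at entropy at least $H$. It is correct up to a factor $1+o(1)$ for all $d$, $k$ and $H$ for which the speedup tends to infinity, with no restriction on the growth of $k$. For fixed $k$ and $d\to\infty$, we show that requiring equal bucket loads costs a factor of exactly $(\sqrt k+1)^2/(4\sqrt k)$ at the worst entropy. The formula also gives the asymptotic minimum number of intersecting pairs among $N$ distinct $k$-subsets of a $d$-set, provided that $k\to\infty$, $N\gg d/k$ and the predicted fraction of such pairs tends to zero.

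## 1. Introduction

Sparse binary codes turn similarity search into a table lookup. In the method of Jeong and Song (2018), a network assigns each item to $k$ of $d$ buckets, and a query is compared only with the items that share a bucket with it. Their query efficiency analysis shows that uniformly distributed codes give a speedup near $d/k^2$, and their evaluation plots this quantity as an upper bound.

Other distributions are faster. If the data use only $\lfloor d/k\rfloor$ disjoint codewords, equally often, the speedup is $\lfloor d/k\rfloor$. However, such a code carries very little information. The natural question is how much speedup remains when the code must have entropy at least $H$. For example, a code that determines which of $N$ equally likely classes an item belongs to needs $H\ge\log N$.

We answer this question asymptotically whenever the speedup is large. The optimal speedup is $(1+o(1))\,d/\kappa^2$, where

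$$
\kappa=\min\left\{\sqrt w+\frac{\sqrt k}{\sqrt k+1}\,t\ :\ w\ge k,\ \ t\ge0,\ \ \binom wk\max\Big(1,\frac d{k^2}\Big)^{t+1}\ge e^H\right\}.
$$

For growing $k$, the two terms describe a construction. A codeword takes about $t$ buckets freely from a common pool, and the rest from one of many disjoint blocks of about $w$ buckets. Our main work is to prove that no code does asymptotically better. The proof controls both speedup and entropy through one statistic, which measures how well the buckets of a codeword predict one another.

The same statistic describes codes with equal bucket loads, which the pairwise penalty of Jeong and Song encourages. For fixed $k$ and $d\to\infty$, we find their optimal speedup as well. The worst-case loss from equal loads is at most $9/8$ for $k\le4$, and it grows like $\sqrt k/4$.

## 2. Related works

Jeong and Song (2018) compute the speedup under the uniform distribution. Paria et al. (2020) count a retrieved item once for each bucket it shares with the query. That cost depends only on the bucket loads and is minimized by equal loads. When each item is counted once, as in the reranking step of Jeong and Song, the correlations between buckets also matter. Without an entropy constraint, the theorem of Motzkin and Straus (1965) shows that the best speedup is $\lfloor d/k\rfloor$.

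For codes that are uniform on their support, our question asks for the most disjoint pairs among $N$ sets of size $k$. This is the uniform version of a problem of Daykin and Erdős. Alon and Frankl (1985) and Hunter et al. (2024) prove sharp results for exponentially large families with no restriction on set sizes. The examples of Alon and Frankl use sets that lie mostly inside one part of the ground set, and our block construction is of the same kind. Those results concern ranges in which at least a constant fraction of the pairs intersect. In our range that fraction tends to zero, and we find its leading term.

Work on uniform families has mostly addressed other objectives. Das, Gan and Sudakov (2013) minimize the number of disjoint pairs. Zeng (2026) asymptotically maximizes, for fixed $k$, the number of pairs sharing $k-1$ elements. The closest work is that of Kupavskii and Shubin (2026), who minimize the number of pairs with a prescribed intersection size. For fixed $k$ they find its order of magnitude in almost all ranges and sharper values in some. They also recall that random families are asymptotically optimal when $N\gg d^{k-1}$. We know of no earlier asymptotic solution of our problem for growing $k$, or under an entropy constraint.

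Our proof borrows three ideas. Lemma 1 starts from the union bound of de Caen (1997) in a weighted form, as in Cohen and Merhav (2004). Lemma 2 exposes a set in random order, as in the entropy proof of Brégman's theorem by Radhakrishnan (1997). It predicts each new element by a rule modelled on the urn of Hoppe (1984).

## 3. Problem formulation

We identify a $k$-sparse binary vector with a $k$-subset of $[d]$. A *code* is a probability distribution $\nu$ on these subsets, and $\operatorname{Ent}(\nu)$ is its Shannon entropy. Logarithms are natural.

Let $A$ and $B$ be independent samples from $\nu$, representing a query and a stored item. The item is retrieved when $A\cap B\ne\emptyset$. Define the *speedup* and the *effective sparsity* by

$$
S(\nu)=\frac1{\Pr(A\cap B\neq\emptyset)},\qquad x(\nu)=\sqrt{\frac d{S(\nu)}}.
$$

Thus $S(\nu)$ is the database size divided by the expected number of retrieved items. For $0\le H\le\log\binom dk$, we study

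$$
S^*=\max\{S(\nu):\operatorname{Ent}(\nu)\ge H\},\qquad x^*=\sqrt{d/S^*}.
$$

The uniform distribution on all $k$-sets has maximum entropy and collision probability at most $k^2/d$. Hence $x^*\le k$.

For real $w\ge k$, put

$$
\Lambda(w)=\log\binom wk=\log\frac{w(w-1)\cdots(w-k+1)}{k!}.
$$

We use the elementary bounds

$$
k\log\frac wk\le\Lambda(w)\le k\log\frac{ew}k,\qquad \Lambda(cw)\ge\Lambda(w)+k\log c\quad(c\ge1). \tag{1}
$$

With $L=\log\max(1,d/k^2)$ and $\gamma=\sqrt k/(\sqrt k+1)$, the quantity from the introduction is

$$
\kappa(d,k,H)=\min\big\{\sqrt w+\gamma t:\ w\ge k,\ t\ge0,\ \Lambda(w)+(t+1)L\ge H\big\}. \tag{2}
$$

Here $w$ and $t$ are real. We call a pair $(w,t)$ *feasible* if it satisfies these constraints.

## 4. Methods

Section 4.1 proves the main theorem from five lemmas, which are established in Sections 4.2–4.4. Section 4.5 derives consequences.

### 4.1. The optimal speedup

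**Theorem 1.** *Consider any sequence of triples $(d,k,H)$ with $1\le k\le d$ and $0\le H\le\log\binom dk$. If either $S^*$ or $d/\kappa^2$ tends to infinity, then*

$$
S^*=(1+o(1))\,\frac d{\kappa^2}.
$$

*If also $k\to\infty$, this value is asymptotically attained by codes that are uniform on their support.*

We first define the statistic used in the proof. For a code $\nu$, let $p_u=\Pr(u\in B)$ be the *load* of bucket $u$, and let $V=\{u:p_u>0\}$. For $u,v\in V$, set

$$
W(u,v)=\Pr(u\in B\mid v\in B),\qquad \mu_A(u)=\sum_{v\in A}W(u,v).
$$

Then $0\le W\le1$, $W(v,v)=1$ and $\sum_{u\in V}W(u,v)=k$. Draw $A\sim\nu$, draw $u$ uniformly from $A$, and write $\mu=\mu_A(u)\in[1,k]$. Define

$$
T=k\,\mathbb E\,\mu^{-1}\in[1,k],\qquad w_0=k^2e^{-\mathbb E\log\mu}\in[k,k^2].
$$

Informally, $T$ counts the buckets of a codeword that the others do not predict, and $w_0$ is the size of the block from which the codeword appears to be drawn.

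*Proof of Theorem 1.* It suffices to prove two claims.

- **(A)** If $S^*\to\infty$, then $\kappa\le(1+o(1))x^*$.
- **(B)** If $d/\kappa^2\to\infty$, then $x^*\le(1+o(1))\kappa$.

Indeed, each conclusion implies the hypothesis of the other claim. By passing to subsequences, we may assume that $k$ is constant or tends to infinity. For $k=1$ we have $S^*=d$ and $\kappa=1$, so assume $k\ge2$.

For (A), take an optimal code and write $S=S^*$ and $x=x^*\le k$. Lemmas 1 and 2 give

$$
T\le k\,\mathbb E\,\mu^{-1/2}\le x, \tag{3}
$$

$$
H\le T\log S+\Lambda(w_0)+6x\log(ek/x). \tag{4}
$$

**Claim (A), constant $k$.** Since $\sqrt k\le x\le k$, we have $\log S=L+O(1)$ and $L\to\infty$. By (4), $H\le TL+O(1)$. Hence $w=k$ is feasible together with some $t=T-1+o(1)$.

Expanding $(\mu^{-1/2}-1)(\mu^{-1/2}-k^{-1/2})\le0$ gives

$$
\mu^{-1}\le\gamma^{-1}\mu^{-1/2}-k^{-1/2}.
$$

Multiply by $k$, take expectations and use (3). This yields

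$$
x\ge\gamma(T+\sqrt k)=\sqrt k+\gamma(T-1)\ge\kappa-o(1).
$$

**Claim (A), $k\to\infty$.** Put $R=k/x\ge1$ and $\Delta=k+xL=x(R+L)$. Since $\log S\le L+2\log R$, we have $R+L\to\infty$. It follows that $x\log(eR)=o(\Delta)$. Together with $T\le x$, this turns (4) into

$$
H\le\Lambda(w_0)+TL+o(\Delta). \tag{5}
$$

Fix $\varepsilon\in(0,1)$, and set $\xi=\mu^{-1/2}\in(0,1]$ and $y=x-(1-\varepsilon)T$. By (3),

$$
y\ge\varepsilon x,\qquad y+T\le(1+\varepsilon)x,\qquad \mathbb E\big[\xi-(1-\varepsilon)\xi^2\big]\le y/k.
$$

Concavity gives $\log(1-(1-\varepsilon)\xi)\ge\xi\log\varepsilon$. By Jensen's inequality,

$$
\mathbb E\log\xi\le\mathbb E\log\big(\xi-(1-\varepsilon)\xi^2\big)+\log(1/\varepsilon)\,\mathbb E\xi\le\log\frac yk+\frac{\log(1/\varepsilon)}R.
$$

Equivalently, $\sqrt{w_0}\le y\,\varepsilon^{-1/R}$. After passing to a further subsequence, one of two cases holds.

- If $R\to\infty$, set $w_1=w_0$. Then $\sqrt{w_1}\le(1+o(1))y$.
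- If $R$ is bounded, set $w_1=y^2$. This is eventually at least $k$, because $y\ge\varepsilon k/R$. By (1), $\Lambda(w_0)\le\Lambda(w_1)+O_\varepsilon(k)$. In this case $L\to\infty$, so $k=o(\Delta)$.

In both cases $w_1\ge k$, and

$$
H\le\Lambda(w_1)+TL+o(\Delta),\qquad \sqrt{w_1}+T\le(1+\varepsilon+o(1))x.
$$

Now take $w=(1+\varepsilon)w_1$ and $t=T+\varepsilon x$. By (1), the sum $\Lambda(w)+tL$ exceeds $\Lambda(w_1)+TL$ by at least

$$
k\log(1+\varepsilon)+\varepsilon xL\ge\varepsilon\Delta/2.
$$

Thus $(w,t)$ is eventually feasible, and

$$
\kappa\le\sqrt w+t\le\big((1+\varepsilon)^2+\varepsilon+o(1)\big)x.
$$

Letting $\varepsilon\to0$ proves (A).

**Claim (B), constant $k$.** Here $d\to\infty$. Pass to a subsequence with $H/\log d\to\alpha_0\in[0,k]$, and put $\alpha=\max(1,\alpha_0)$. The pair $w=k$, $t=\max(0,H/L-1)$ is feasible, so $\kappa$ is bounded. An optimal pair in (2) therefore has $\Lambda(w)=O(1)$, which forces $t\ge\alpha-1-o(1)$. Consequently

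$$
\kappa\to\sqrt k+\gamma(\alpha-1)=\gamma(\sqrt k+\alpha). \tag{6}
$$

If $\alpha=k$, this limit is $k$, and (B) follows from $x^*\le k$. Otherwise, apply Lemma 5(a) with any $\alpha'\in(\alpha,k)$. The resulting codes eventually have entropy at least $H$, so $x^*\le\gamma(\sqrt k+\alpha')+o(1)$. Let $\alpha'$ decrease to $\alpha$.

**Claim (B), $k\to\infty$.** Let $(w,t)$ attain (2), and fix $\varepsilon\in(0,1)$. Set

$$
w'=\lceil w\rceil,\qquad t'=\lceil(1+\varepsilon)(t+1)\rceil,\qquad x'=\sqrt{w'}+t'.
$$

Since $\gamma\to1$ and $\kappa\ge\sqrt k\to\infty$,

$$
x'\le(1+\varepsilon)\kappa/\gamma+4=(1+\varepsilon+o(1))\kappa.
$$

If $x'\ge k$, the uniform distribution on all $k$-sets has effective sparsity at most $x'$.

Otherwise, put $S'=d/x'^2$. Then $S'\to\infty$, and eventually $\log S'\ge L$. Lemma 4 gives a code that is uniform on its support and has speedup at least $S'-2$. Its entropy is eventually at least

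$$
\Lambda(w')+t'(\log S'-1)\ge\Lambda(w)+(t+1)\log S'\ge H.
$$

In either case we obtain a uniform code of entropy at least $H$ and effective sparsity at most $(1+\varepsilon+o(1))\kappa$. Letting $\varepsilon\to0$ slowly proves (B) and the last assertion of the theorem. ∎

### 4.2. Bounding the speedup

**Lemma 1.** *Every code satisfies*

$$
k\,\mathbb E\,\frac{p_u}{\mu}\le\frac1{S(\nu)}\qquad\text{and}\qquad k\,\mathbb E\,\mu^{-1/2}\le x(\nu).
$$

*In particular, $x(\nu)\ge\sqrt k$.*

*Proof.* Fix $A$ in the support of $\nu$, and let $X=\sum_{v\in A\cap B}1/p_v$. The indicator of $A\cap B\ne\emptyset$ equals $\sum_{u\in A\cap B}1/(p_uX)$. For $u\in A$,

$$
\mathbb E_B[X\mid u\in B]=\sum_{v\in A}\frac{\Pr(u,v\in B)}{p_up_v}=\frac{\mu_A(u)}{p_u}.
$$

Jensen's inequality therefore gives

$$
\Pr_B(A\cap B\ne\emptyset)=\sum_{u\in A}\mathbb E_B[X^{-1}\mid u\in B]\ge\sum_{u\in A}\frac{p_u}{\mu_A(u)}.
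$$

Averaging over $A$ proves the first inequality.

Next, $k\,\mathbb E[1/p_u]=\mathbb E\sum_{u\in A}1/p_u=|V|\le d$. By Cauchy–Schwarz,

$$
\big(k\,\mathbb E\,\mu^{-1/2}\big)^2\le k\,\mathbb E\frac{p_u}\mu\cdot k\,\mathbb E\frac1{p_u}\le\frac d{S(\nu)}.
$$

The last assertion follows from $\mu\le k$. ∎

### 4.3. Bounding the entropy

**Lemma 2.** *Let $k\ge2$, and let $\nu$ be a code with speedup $S$ and effective sparsity $x\le k$. Then*

$$
\operatorname{Ent}(\nu)\le T\log S+\Lambda(w_0)+6x\log(ek/x).
$$

*Proof.* List $A\sim\nu$ in uniformly random order as $u_1,\dots,u_k$. This sequence has entropy $\operatorname{Ent}(\nu)+\log k!$. We bound its entropy by predicting each bucket from the earlier ones.

Set $z=1/S$, so that $zd=x^2$. For a sequence of distinct elements of $V$, define

$$
Q(u_1,\dots,u_k)=\prod_{j=0}^{k-1}\frac{z+\sum_{i\le j}W(u_{j+1},u_i)}{Z_j},\qquad Z_j=x^2+jk-\sum_{i,l\le j}W(u_l,u_i).
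$$

Since $\sum_uW(u,v)=k$, we have $Z_j\ge x^2>0$. For the same reason, the $j$th numerator sums to at most $Z_j$ over $u_{j+1}\in V\setminus\{u_1,\dots,u_j\}$. Hence $Q$ has total mass at most one.

For $u\in A$, let $Y_u$ be the sum of $W(u,v)$ over the buckets $v$ that precede $u$. Gibbs' inequality and Jensen's inequality give

$$
\operatorname{Ent}(\nu)+\log k!\le\sum_{j=0}^{k-1}\log\mathbb EZ_j-\mathbb E\sum_{u\in A}\log(z+Y_u). \tag{7}
$$

**The numerators.** Condition on $A$, and apply Lemma 3 to each $u\in A$ with the weights $W(u,v)$, $v\in A\setminus\{u\}$. Then average over $A$ and use Lemma 1:

$$
\begin{aligned}
\mathbb E\sum_{u\in A}\log(z+Y_u)&\ge k\,\mathbb E\Big[\frac{\log z}\mu+\log\mu-1-\mu^{-1/2}\Big]\\
&\ge-T\log S+k\log\frac{k^2}{w_0}-k-x.
\end{aligned}\tag{8}
$$

**The denominators.** For $i\ne l$, the mean of $W(u_l,u_i)$ is $\theta=(\mathbb E\mu-1)/(k-1)\in[0,1]$. Thus, for $j\le k$,

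$$
\mathbb E\sum_{i,l\le j}W(u_l,u_i)=j(1-\theta)+j^2\theta\ge\frac{j^2}k\,\mathbb E\mu\ge\frac{j^2k}{w_0}.
$$

The last step uses $\mathbb E\mu\ge e^{\mathbb E\log\mu}$. It follows that $\mathbb EZ_j\le x^2+jk(1-j/w_0)$.

Let $1\le j<k$. Since $w_0\ge k$, we have $jk(1-j/w_0)\ge j(k-j)$. Since $x\le k$, we also have

$$
\frac{x^2}{j(k-j)}\le\frac xj+\frac x{k-j}.
$$

Therefore

$$
\mathbb EZ_j\le jk\Big(1-\frac j{w_0}\Big)\Big(1+\frac xj\Big)\Big(1+\frac x{k-j}\Big).
$$

Multiplying these bounds and using $Z_0=x^2$ gives

$$
\prod_{j=0}^{k-1}\mathbb EZ_j\le x^2\,(k-1)!\,k^{k-1}\,\frac{k!}{w_0^k}\binom{w_0}k\prod_{j=1}^{k-1}\Big(1+\frac xj\Big)^2. \tag{9}
$$

**Combining the bounds.** Substitute (8) and (9) into (7). The factors $k!$ and $w_0^k$ cancel, leaving

$$
\operatorname{Ent}(\nu)\le T\log S+\Lambda(w_0)+x+\log\frac{x^2(k-1)!\,e^k}{k^{k+1}}+2\sum_{j=1}^{k-1}\log\Big(1+\frac xj\Big).
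$$

We have $k!\le e\,k^{k+1/2}e^{-k}$ and $\sqrt k\le x\le k$. So the fourth term is at most $\log(e\sqrt k)\le\sqrt k\le x$. The final sum is at most

$$
\int_0^k\log\Big(1+\frac xs\Big)ds=k\log\Big(1+\frac xk\Big)+x\log\Big(1+\frac kx\Big)\le x+x\log\frac{2k}x.
$$

The last three terms thus total at most $4x+2x\log(2k/x)\le6x\log(ek/x)$. ∎

**Lemma 3.** *Let $a_1,\dots,a_m\in[0,1]$ and $\mu=1+\sum_ia_i$. Order $0,1,\dots,m$ uniformly at random, and let $Y$ be the sum of $a_i$ over the indices $i$ that precede $0$. For every $z>0$,*

$$
\mathbb E\log(z+Y)\ge\frac1\mu\log\frac{\Gamma(z+\mu)}{\Gamma(z)}\ge\frac{\log z}\mu+\log\mu-1-\mu^{-1/2}.
$$

*Proof.* Generate the order from independent uniform times in $[0,1]$. Given that index $0$ has time $\tau$, each other index precedes it independently with probability $\tau$. For $s>0$ and $a\in[0,1]$, concavity of $r\mapsto r^a$ gives

$$
1-\tau+\tau e^{-sa}\le(1-\tau+\tau e^{-s})^a.
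$$

Hence

$$
\mathbb Ee^{-sY}\le\int_0^1(1-\tau+\tau e^{-s})^{\mu-1}d\tau=\frac{1-e^{-s\mu}}{\mu(1-e^{-s})}.
$$

Using $\log r=\int_0^\infty(e^{-s}-e^{-sr})\,ds/s$, we obtain

$$
\mathbb E\log(z+Y)\ge\frac1\mu\int_0^\infty\Big(\mu e^{-s}-e^{-sz}\frac{1-e^{-s\mu}}{1-e^{-s}}\Big)\frac{ds}s.
$$

The integral equals $\log\Gamma(z+\mu)-\log\Gamma(z)$ by Malmstén's formula (Whittaker and Watson, 1927, Chapter 12), which states that for $r>0$,

$$
\log\Gamma(r)=\int_0^\infty\Big((r-1)e^{-s}-\frac{e^{-s}-e^{-rs}}{1-e^{-s}}\Big)\frac{ds}s.
$$

This proves the first inequality.

Since $\mu\ge1$ and $\Gamma$ is log-convex,

$$
\frac{\Gamma(z+\mu)}{\Gamma(z)}=z\,\frac{\Gamma(z+\mu)}{\Gamma(z+1)}\ge z\,\Gamma(\mu).
$$

Also $\mu\Gamma(\mu)\ge\int_\mu^\infty\mu^\mu e^{-s}ds=(\mu/e)^\mu$. The second inequality now follows from $\log\mu\le\sqrt\mu$. ∎

### 4.4. Constructing the hash codes

**Lemma 4.** *Let $w\ge k$ and $t\ge1$ be integers with $x'=\sqrt w+t\le k$, and suppose that $S'=d/x'^2\ge3$. There is a family of at least $\binom wk(S'/e)^t$ sets of size $k$ whose uniform distribution has speedup at least $S'-2$.*

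*Proof.* Reserve a pool of $D=\lceil dt/x'\rceil$ buckets. From the remaining buckets, form $b=\lfloor(d-D)/w\rfloor$ disjoint blocks of size $w$. Since $d/(x'\sqrt w)\ge S'$,

$$
b\ge\frac d{x'\sqrt w}-2\ge\Big(1-\frac2{S'}\Big)\frac d{x'\sqrt w}\ge1.
$$

A codeword consists of any $t$ buckets of the pool and any $k-t\ge1$ buckets of a single block. Two codewords meet only if they use the same block or meet in the pool. The collision probability is therefore at most

$$
\frac1b+\frac{t^2}D\le\frac{x'\sqrt w+x't}{(1-2/S')\,d}=\frac1{S'-2}.
$$

To count the codewords, note that

$$
\binom w{k-t}=\binom wk\prod_{i=0}^{t-1}\frac{k-i}{w-k+1+i}\ge\binom wk\Big(\frac k{ew}\Big)^t,\qquad\binom Dt\ge\Big(\frac d{x'}\Big)^t.
$$

The first inequality holds because the geometric mean of $k,\dots,k-t+1$ is at least $(k!)^{1/k}\ge k/e$. Finally, $kd/(wx')\ge S'$, since $x'\le k$ and $w\le x'^2$. ∎

Call a code *balanced* if $p_u=k/d$ for every bucket $u$.

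**Lemma 5.** *Fix $k\ge2$ and $\alpha\in(1,k)$, and let $d\to\infty$. Entropy at least $\alpha\log d-O(1)$ is attained by*

*(a) codes with effective sparsity at most $\gamma(\sqrt k+\alpha)+o(1)$;*

*(b) balanced codes with effective sparsity at most $\sqrt{k\alpha}+o(1)$.*

*Proof.* Take $b$ disjoint $k$-sets, and let the other $D=d-bk$ buckets form a pool. With probability $1-\beta$, output one of the $b$ sets uniformly. With probability $\beta$, output a uniform $k$-subset of the pool. The collision probability is at most

$$
\frac{(1-\beta)^2}b+\frac{\beta^2k^2}D. \tag{10}
$$

If $b$ and $D$ are both $\Theta(d)$, the entropy is at least

$$
(1-\beta)\log b+\beta\log\binom Dk=(1+\beta(k-1))\log d-O(1).
$$

Put $\beta_0=(\alpha-1)/(k-1)$.

For (a), take $\beta=\beta_0$, and let $x'=(1-\beta)\sqrt k+\beta k=\gamma(\sqrt k+\alpha)$. Choose $b=\lfloor(1-\beta)d/(\sqrt k\,x')\rfloor$. Then $D\ge\beta kd/x'$, and (10) is at most $(1+o(1))x'^2/d$.

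For (b), take $b=\lfloor(1-\beta_0)d/k\rfloor$ and $\beta=D/d=\beta_0+O(1/d)$. Every load is exactly $k/d$, and (10) equals $(k/d)(1-\beta+\beta k)=(1+o(1))k\alpha/d$. ∎

### 4.5. Query efficiency analysis

**Equal loads.** Suppose the penalty matrix of Jeong and Song is $\lambda I$ with $\lambda>0$. For $n_c$ class codes, their pairwise term equals $\lambda(\sum_uy_u^2-n_ck)$, where $y_u$ counts the classes that use bucket $u$. It is smallest when the loads are as equal as possible. Let $S^*_{\rm bal}$ be the best speedup of a balanced code with entropy at least $H$.

**Theorem 2.** *Fix $k\ge2$ and $\alpha\in[1,k]$. Let $d\to\infty$ with $H=(\alpha+o(1))\log d$ and $H\le\log\binom dk$. Then*

$$
S^*=(1+o(1))\,\frac dk\Big(\frac{\sqrt k+1}{\sqrt k+\alpha}\Big)^2,\qquad S^*_{\rm bal}=(1+o(1))\,\frac d{k\alpha}.
$$

*The limit of $S^*/S^*_{\rm bal}$ is largest at $\alpha=\sqrt k$, where it equals $(\sqrt k+1)^2/(4\sqrt k)$.*

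*Proof.* The first formula follows from Theorem 1 and (6).

A balanced code has collision probability at most $\sum_up_u^2=k^2/d$, so Lemma 2 applies. It gives $H\le T\log d+O(1)$, and hence $T\ge\alpha-o(1)$. The first inequality of Lemma 1 becomes $S(\nu)\le d/(kT)$, which proves the upper bound on $S^*_{\rm bal}$.

For $\alpha<k$, the matching codes come from Lemma 5(b) with $\alpha'$ decreasing to $\alpha$. For $\alpha=k$, use the uniform distribution on all $k$-sets.

The limiting ratio is $\alpha(\sqrt k+1)^2/(\sqrt k+\alpha)^2$. The last assertion follows from $(\sqrt k+\alpha)^2\ge4\alpha\sqrt k$, with equality at $\alpha=\sqrt k$. ∎

**High entropy.** The next result shows how much entropy must be given up to beat $d/k^2$ by a constant factor.

**Corollary 1.** *Suppose that $k\to\infty$ and $d/k^2\to\infty$. Fix $\sigma\in[0,1)$, and let $\log\binom dk-H=(\sigma+o(1))\,k\log(d/k^2)$ be nonnegative. Then*

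$$
S^*=(1+o(1))\,\frac d{(1-\sigma)^2k^2}.
$$

*Proof.* By (1), $H=k\log k+(1-\sigma+o(1))kL$. For fixed $\varepsilon\in(0,1/2)$, the pair $w=\varepsilon^2k^2$, $t=(1-\sigma+\varepsilon)k$ is eventually feasible. So $\kappa\le(1-\sigma+2\varepsilon)k$.

An optimal pair therefore has $w\le4k^2$, which gives $\Lambda(w)\le k\log k+O(k)$. This forces $t\ge(1-\sigma-o(1))k$. Thus $\kappa=(1-\sigma+o(1))k$, and Theorem 1 applies. ∎

**Disjoint blocks.** In the following range, the optimum asymptotically equals the speedup of a table that sends each item to a single block of buckets.

**Corollary 2.** *Let $H=\Lambda(w_1)+L\le\log\binom dk$, where $k\le w_1=o(d)$ and $L\sqrt{w_1}\le2\gamma k$. The last condition always holds when $d\le k^2$. Then $S^*=(1+o(1))\,d/w_1$.*

*Proof.* The pair $(w_1,0)$ is feasible. By (1), any feasible pair with $w<w_1$ satisfies

$$
tL\ge2k\log\sqrt{w_1/w}\ge2k\,\frac{\sqrt{w_1}-\sqrt w}{\sqrt{w_1}}.
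$$

This implies $\gamma t\ge\sqrt{w_1}-\sqrt w$. Hence $\kappa=\sqrt{w_1}$, and Theorem 1 applies. ∎

**Distinct codewords.** Finally, we state the combinatorial form of Theorem 1. Equivalently, it describes the densest $N$-vertex subgraphs of a Kneser graph through their number of missing edges.

**Corollary 3.** *Let $N\le\binom dk$ be an integer and put $\kappa=\kappa(d,k,\log N)$. Suppose that $k\to\infty$, $Nk/d\to\infty$ and $\kappa^2/d\to0$. The minimum number of intersecting pairs among $N$ distinct $k$-subsets of $[d]$ is*

$$
(1+o(1))\,\frac{\kappa^2}d\binom N2.
$$

*Proof.* Consider a family of $M\ge2$ sets in which a fraction $f$ of the unordered pairs intersect. Its uniform distribution has collision probability $f+(1-f)/M$.

For $M=N$, Theorem 1 gives $f\ge(1-o(1))\kappa^2/d-1/N$. Here $1/N=o(\kappa^2/d)$, because $\kappa^2\ge k$.

Conversely, Theorem 1 supplies a family with $M\ge N$ and $f\le(1+o(1))\kappa^2/d$. A uniformly random subfamily of size $N$ has the same fraction $f$ in expectation. ∎

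## 5. Comparison with reported results

We ran no experiments, but the effect studied here is visible in the measurements of Jeong and Song. Their Cifar-100 triplet model has $d=256$, and they report speedups of $78.28$ for $k=2$ and $44.36$ for $k=3$. Uniform codes give $64.1$ and $28.7$. Such an excess is possible because separating 100 classes requires entropy only $\log100$.

For their ImageNet setting with $d=512$ and $k=3$, uniform codes give $57.1$, and the reported speedup is $53.98$. Consider instead all triples inside each of 102 disjoint blocks of five buckets. This code has 1020 codewords, enough for 1000 classes, and its speedup is exactly 102. The example concerns only the code distribution. It does not show that a network can learn this code at the same search accuracy.

## 6. Conclusion

We have determined the best speedup of a $k$-sparse hash code at a prescribed entropy, up to a factor $1+o(1)$, whenever that speedup tends to infinity. The result holds for every growth rate of $k$. For fixed $k$, we have also found the exact asymptotic cost of equal bucket loads.

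The bounds concern the number of distinct retrieved items, and they constrain the quality of a code only through its entropy. We have not determined the optimum when the speedup stays bounded, or the optimum over balanced codes when $k$ grows.
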